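# Mode regression under unknown selection on the outcome

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear mode regression when a unit enters the sample with probability $w(y)b(x)$, both functions are unknown, and only the selected units are observed. The function $w$ may be discontinuous and may vanish on arbitrary sets. The population conditional density is unimodal, but need not be symmetric or homoskedastic. For bounded regressors and locally Lipschitz log-densities, we characterize the identified set exactly, by inequalities that can be tested in finite samples. With two or more regressors, heteroskedasticity can leave a single regression with non-zero slopes in this set. Under point identification, a rank condition, and smoothness conditions that do not involve $w$, we construct an estimator that converges at the rate $n^{-2/7}$ and is asymptotically normal when undersmoothed. This rate cannot be improved even if $w$ is known. On intervals where the modes are well observed, the integral of $w$ is estimated up to scale at the same rate.

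*JEL classification code:* C13, C14, C24.

*Key words:* Biased sampling, Conditional mode, Heteroskedasticity, Partial identification, Truncation.

## 1. INTRODUCTION

The mode is the only one of the usual measures of location that is defined locally. Means and quantiles depend on the mass in every part of a distribution, whereas the peak of a unimodal density is found by comparing neighbouring points. This property brought the mode into econometrics: Lee (1989, 1993) noted that cutting off a tail leaves the mode in place, and used this fact to estimate truncated regression models.

Kemp and Santos Silva (2010) turned mode regression into a general-purpose method. They removed Lee's symmetry and independence assumptions and obtained asymptotic normality at a rate arbitrarily close to $n^{2/7}$. They also set truncation aside, because sharply truncated outcomes are uncommon. A softer form of truncation is common, however: the chance of being observed varies with the outcome in a way that nobody knows. In their application, for example, the chance of obtaining a valid measurement of the body mass index may depend on the index itself. Such selection moves the mode by an amount that depends on the regressors, and both estimators are then inconsistent in general.

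In this paper we show that the local nature of the mode is enough to deal with this problem. We let the selection probability be $w(y)b(x)$, with both factors unknown and $w$ merely measurable, and we use no information on the units that are not selected. There are three main results.

1. Unimodality implies a family of odds-ratio inequalities that do not involve $w$ or $b$. They give a confidence set that is valid in every sample size. For bounded regressors and locally Lipschitz log-densities, they describe the identified set exactly (Theorems 1 and 2).
2. Suppose that the coefficients are point identified in the parameter space and that a rank condition holds. With a continuous regressor, and smoothness of the population density and of the design, all the coefficients can be estimated at the rate $n^{-2/7}$ (Theorem 3). This is the best rate available when $w$ is known (Theorem 5). Ignorance of the selection mechanism therefore costs nothing in the rate.
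3. Under the same conditions, the integrated selection function can be estimated up to scale, at the same rate, on intervals where the modes are well observed (Theorem 4). No integral equation has to be inverted.

Point identification comes from heteroskedasticity and needs at least two non-constant regressors. It fails for independent log-concave errors. Also, under the conditions that make our inequalities sharp, a completely flat regression can never be rejected, so the parameter space must exclude it.

Section 2 reviews the earlier work. Section 3 gives the model and the main results, and Section 4 verifies the identification conditions in location–scale models. Section 5 concludes, and the proofs are in the Appendix.

## 2. MODE REGRESSION AND SELECTED SAMPLES

Let $f(y|x)$ be the population conditional density, with mode $x'\beta_0$. The estimator of Kemp and Santos Silva (2010) maximizes
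$$n^{-1}\sum_{i=1}^n\delta_n^{-1}K\left(\frac{y_i-x_i'\beta}{\delta_n}\right),$$
where $K$ is a kernel and $\delta_n\to0$. In a selected sample the conditional density is proportional to $w(y)f(y|x)$. Lee's case is that in which $w$ is the indicator of a half-line. To see what other choices do, let $f$ be normal with variance $\sigma^2(x)$, and let $w(y)\propto e^{\rho y}$ over the relevant range. The mode in the sample is then
$$x'\beta_0+\rho\,\sigma^2(x).\tag{1}$$

Existing methods restrict $w$ or $f$, or use outside information. Bickel and Ritov (1991) take the sampling weights as known. Chen (2001) leaves them unknown in a parametric model. Kouridakis, Mehrotra, Kalavasis and Caramanis (2026) give a polynomial-time algorithm for standard normal errors, when $w$ is the indicator of an unknown union of a bounded number of intervals. The closest semi-parametric result is that of Chen, Lin, Yao and Zhou (2017), who show that maximum rank correlation remains valid under response-selective sampling in transformation models. There the error is independent of the regressors and the slopes are determined up to scale. D'Haultfœuille (2010) identifies $w$ non-parametrically through an integral equation, using a completeness condition and the population distribution of an instrument.

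We borrow two ideas. The first is that odds ratios do not depend on $w$ or $b$. It underlies the pairwise likelihoods of Kalbfleisch (1978) and Liang and Qin (2000), the local dependence function of Holland and Wang (1987), and the odds-ratio models of Qian and Xie (2021). The second is that differences in dispersion reveal selection, as (1) suggests. Andrews and Kasy (2019) use it to identify publication probabilities from normally distributed estimates. To our knowledge, it has not been shown before that a restriction on the conditional mode can replace parametric, independence and completeness assumptions in this problem.

## 3. MODE REGRESSION WITH UNKNOWN SELECTION

### 3.1. Motivation

Take two values $x$ and $\tilde x$ of the regressors, and two outcomes lying between their modes, so that $x'\beta_0<y<\tilde y<\tilde x'\beta_0$. On this stretch $f(\cdot|x)$ falls and $f(\cdot|\tilde x)$ rises. Hence
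$$f(y|x)\,f(\tilde y|\tilde x)\ \ge\ f(\tilde y|x)\,f(y|\tilde x).\tag{2}$$
Selection multiplies both sides by the same factor, so (2) also holds for the density of the selected data.

Now let the two modes approach a common value $t$. Then (2) and its mirror image imply that $\partial\log f(t|x)/\partial t$ is the same for all $x$ with $x'\beta_0=t$. Among observations whose outcome and fitted mode are both close to $t$, the outcome should therefore be uncorrelated with every function of the regressors. The inequalities give identification, and this limiting equality gives the estimator.

### 3.2. Model Framework

The vector $x\in R^p$ contains a constant and $k=p-1$ other regressors. We write $\theta$ for the slopes in $\beta$. The factor $b$, the population distribution of $x$ and the normalizing constant are absorbed in a finite measure $\nu$.

**A1** *Data Generation Process*

The $(x_i,y_i)$ are iid with distribution
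$$P(dx,dy)=w(y)f(y|x)\,dy\,\nu(dx),\tag{3}$$
where $w:R\to[0,1]$ is measurable and $f$ is a conditional density.

**A2** *Unimodality*

For every $x$, $f(\cdot|x)$ is non-decreasing on $(-\infty,x'\beta_0)$ and non-increasing on $(x'\beta_0,\infty)$.

**A3** *Regularity*

The support of $\nu$ is bounded, $f>0$, and $\log f(\cdot|x)$ is Lipschitz on each compact interval, uniformly in $x$.

Assumption A2 is stronger than the unique global maximum required by Kemp and Santos Silva (2010), but it lets the shape of the density change arbitrarily with $x$. Assumption A3 is not needed for the validity of the confidence set. Discarding observations at random, with a probability that depends on $x$, preserves (3). Bounded support can therefore be arranged by trimming.

### 3.3. Identification

The *identified set* $B^*$ consists of all $\beta$ for which $P$ has a representation (3) satisfying A2 with $\beta$ in place of $\beta_0$.

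A *table* consists of two disjoint half-open dyadic cubes $U_1,U_2\subset R^p$ and two disjoint half-open dyadic intervals $I_1,I_2$, with $I_1$ to the left of $I_2$. It *applies to* $\beta$ if
$$\sup_{x\in U_1}x'\beta<\inf I_1\qquad\text{and}\qquad \sup I_2<\inf_{x\in U_2}x'\beta .$$
Let $B_I$ be the set of $\beta$ such that every table applying to $\beta$ satisfies
$$P(U_1\times I_1)\,P(U_2\times I_2)\ \ge\ P(U_1\times I_2)\,P(U_2\times I_1).\tag{4}$$

**Theorem 1** *Under Assumptions A1–A2, $\beta_0\in B^*\subseteq B_I$. Under Assumptions A1–A3, $B^*=B_I$.*

The second statement says that nothing more can be learned from the data. For each $\beta$ that satisfies (4), the proof constructs a population and a selection function that reproduce $P$.

**Corollary 1** *Suppose that A1–A2 hold with strict monotonicity, that $\theta_0\ne0$, and that the non-constant regressors have support $R^k$ under $\nu$. Then every $\beta\in B^*$ has $\theta=c\,\theta_0$ for some $c\ge0$.*

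Thus all non-flat regressions compatible with the data agree on the signs and ratios of the slopes, whatever the heteroskedasticity. This remains true if $w$ vanishes outside a short interval. In that case mean and quantile restrictions are empty, because any linear mean or quantile can be produced by placing population mass outside the interval.

A vector with $\theta=0$ always belongs to $B_I$, because one of the two cubes in any table applying to it is $\nu$-null. The reason is that a sharp dip in $w$ could be hiding a peak common to all values of $x$.

To test (4), enumerate the tables and fix weights $\pi_j>0$ that sum to one. Let $p_j$ be the one-sided p-value of Fisher's exact test against negative association, computed from the four cell counts of table $j$. Define
$$\widehat B_n(\alpha)=\{\beta:\ p_j>\alpha\pi_j\text{ for every table }j\text{ that applies to }\beta\}.$$

**Theorem 2** *Under Assumptions A1–A2:*

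*(i) $\Pr\{B_I\subseteq\widehat B_n(\alpha)\}\ge1-\alpha$ for every $n$ and $\alpha\in(0,1)$.*

*(ii) For every compact $B$ containing $\beta_0$, the supremum of $\operatorname{dist}(\beta,B\cap B_I)$ over $\beta\in B\cap\widehat B_n(1/n)$ converges in probability to zero.*

### 3.4. Asymptotic Results

We use a continuum of instruments, as in Carrasco and Florens (2000). Let $\mathcal H$ be the $L^2$ space of the standard normal distribution on $R^p$, and let $\varphi(x)\in\mathcal H$ be the function $a\mapsto\cos(a'x)+\sin(a'x)$. Then
$$\langle\varphi(x),\varphi(\tilde x)\rangle=\exp(-|x-\tilde x|^2/2),$$
so $\varphi$ is bounded and Lipschitz. By uniqueness of Fourier transforms, a finite signed measure that integrates $\varphi$ to zero is the zero measure.

For $t\in R$ put
$$u_i=\frac{y_i-t}{\delta_n},\qquad \omega_i=\delta_n^{-2}K(u_i)\,K\left(\frac{x_i'\beta-t}{\delta_n}\right),$$
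$$(S_0,S_1,S_2,S_3)=n^{-1}\sum_{i=1}^n\omega_i\,\big(1,\ u_i,\ \varphi(x_i),\ u_i\varphi(x_i)\big).$$
The local covariances described in Subsection 3.1 are aggregated in
$$G_n(\beta)=\delta_n^{-1}\int(S_0S_3-S_1S_2)\,dt .\tag{5}$$
Given a parameter space $B$, let $N_n$ be the set of points at distance at most $\delta_n$ from $B\cap\widehat B_n(1/n)$. The estimator is any measurable solution of
$$\hat\beta_n\in\arg\min_{\beta\in N_n}\|G_n(\beta)\|,\tag{6}$$
defined arbitrarily if $N_n$ is empty.

#### 3.4.1. Rate of convergence and asymptotic normality

Write $x=(v,z')'$, where $v$ is a scalar, and $\beta=(\beta_v,\beta_z')'$. Let $m=x'\beta_0$ and $\ell=\log f$, and let $\ell^{(j)}$ be the $j$th derivative of $\ell$ in $y$.

**B1** *Parameter Space*

$B$ is compact, $B\cap B^*=\{\beta_0\}$, and $\beta_{0v}\ne0$.

**B2** *Distribution of x*

$\nu(dx)=h(v,z)\,dv\,\mu(dz)$, where $\mu$ is a finite measure with bounded support $\mathcal Z$. The function $h$ is bounded, vanishes for $|v|>\bar v$, and is Lipschitz in $v\in R$ uniformly in $z$.

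**B3** *Population Density*

Let $\mathcal X=[-\bar v,\bar v]\times\mathcal Z$, and let $T$ be a compact interval whose interior contains $x'\beta_0$ for all $x\in\mathcal X$. On $T\times\mathcal X$:

(i) $\ell,\ell^{(1)},\ell^{(2)},\ell^{(3)}$ exist and are bounded.

(ii) $\ell,\ell^{(1)},\ell^{(2)}$ are uniformly Lipschitz in $v$.

**B4** *Rank Condition*

Let $\kappa(x)=-\ell^{(2)}(m|x)$ and $Q(dx)=w(m)f(m|x)\,\nu(dx)$. There is no $d\ne0$ such that $\kappa(x)\,x'd$ is $Q$-almost everywhere a function of $m$.

**B5** *Kernel and Bandwidth*

$K$ is a symmetric, twice continuously differentiable probability density that vanishes outside $[-1,1]$. In addition, $\delta_n\to0$ and $n\delta_n^6/\log n\to\infty$.

Assumption B2 asks for one continuous regressor, as in Horowitz (1992); the others may be discrete. Part (i) of B3 is the order of smoothness used by Kemp and Santos Silva (2010), while part (ii) is additional. Assumption B4 is the local counterpart of B1, and Section 4 verifies both in examples. No assumption requires $w$ to be smooth or bounded away from zero.

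Let $q$ be the Lebesgue density of $m$ under $Q$, and let $\tilde\varphi=\varphi(x)-\mathrm E_Q[\varphi(x)|m]$. Put $\mu_2=\int u^2K(u)\,du$ and $\Lambda(e)=\tfrac12e\,(K*K)(e)$. Define $J:R^p\to\mathcal H$ and $A_0:\mathcal H\to\mathcal H$ by
$$J=\mu_2\int q(m)\,\tilde\varphi\,\kappa(x)x'\,dQ,\qquad A_0=\int\Lambda(e)^2de\int q(m)^2\,\tilde\varphi\otimes\tilde\varphi\,dQ .$$
We estimate the $j$th column of $J$ by $\delta_n^{-1}\{G_n(\hat\beta_n)-G_n(\hat\beta_n+\delta_ne_j)\}$, where $e_j$ is the $j$th unit vector. We estimate $A_0$ by $\delta_n^3n^{-1}\sum_i\hat\psi_i\otimes\hat\psi_i$, where
$$\hat\psi_i=\delta_n^{-1}\int\omega_i\{u_i\varphi(x_i)S_0+S_3-\varphi(x_i)S_1-u_iS_2\}\,dt\tag{7}$$
is evaluated at $\hat\beta_n$.

**Theorem 3** *Under Assumptions A1–A3 and B1–B5:*

*(i) $\hat\beta_n-\beta_0=O_p\big(\delta_n^2+(n\delta_n^3)^{-1/2}\big)$, which is $O_p(n^{-2/7})$ for $\delta_n\asymp n^{-1/7}$.*

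*(ii) If also $n\delta_n^7\to0$, then*
$$(n\delta_n^3)^{1/2}(\hat\beta_n-\beta_0)\xrightarrow{D}\mathcal N[0,\Omega_0],\qquad \Omega_0=(J^*J)^{-1}J^*A_0J(J^*J)^{-1},$$
*where $J^*$ is the adjoint of $J$. The matrix $\Omega_0$ is positive definite, and its plug-in estimator is consistent.*

An irregular $w$ makes each local covariance biased to first order in $\delta_n$. These biases cancel exactly when we integrate over $t$, which is why $w$ can be arbitrary.

#### 3.4.2. Recovering the selection function

Let $\bar f(y)=\int f(y|x)\,\nu(dx)$. When $b$ is constant, $\bar f$ is proportional to the population density of the outcome. The observed outcome has density $w\bar f$, so knowing $\bar f$ up to scale determines $w$ up to scale. This in turn determines the shape of each $f(\cdot|x)$ where $w>0$.

For each $t$, regress $\delta_n^{-1}K((x_i'\hat\beta_n-t)/\delta_n)$ on $(1,u_i,u_i^2)$ with weights $K(u_i)$. Call the coefficients $\hat a_0(t),\hat a_1(t),\hat a_2(t)$, and define
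$$\hat L(t)=-\int_{t_0}^t\frac{\hat a_1(\tau)}{\delta_n\hat a_0(\tau)}\,d\tau,\qquad \hat W(t)=n^{-1}\sum_{i=1}^n\mathbf 1[t_0\le y_i\le t]\,e^{-\hat L(y_i)} .$$

**Theorem 4** *Suppose that A1–A3 and B1–B5 hold, and that $q$ is bounded away from zero on a neighbourhood of $[t_0,t_1]$. Then*
$$\sup_{t\in[t_0,t_1]}\left\{\Big|\hat L(t)-\log\frac{\bar f(t)}{\bar f(t_0)}\Big|+\Big|\hat W(t)-\bar f(t_0)\int_{t_0}^tw\Big|\right\}=O_p\big(\delta_n^2+(n\delta_n^3)^{-1/2}\big).$$

#### 3.4.3. Lower bounds

Under A2 and B3 we can write
$$\ell^{(1)}(y|x)=-\kappa(y,x)(y-m),\qquad \kappa(y,x)=-\int_0^1\ell^{(2)}(m+a(y-m)|x)\,da .\tag{8}$$
The function $\kappa(y,x)$ is bounded and Lipschitz in $(y,v)$, and $\kappa(m,x)=\kappa(x)$.

**Theorem 5** *Suppose that A1, A2, B2 and B3 hold and that $\inf_{T\times\mathcal X}\kappa(y,x)>0$. Fix $d\ne0$, and consider either of the following cases.*

*(i) $\tau_n=n^{-2/7}$.*

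*(ii) $\tau_n=n^{-1/7}$, and $\kappa(x)\,x'd=\gamma(m)$ on $\mathcal X$ for some Lipschitz function $\gamma$.*

*For large $n$ there are distributions $P_n$, with coefficients $\beta_0+\tau_nd$, that satisfy A1, A2, B2 and B3 with bounds not depending on $n$, and such that $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$. In case (i), $P_n$ has the same $w$ as $P$. Consequently, no estimator has error $o_p(\tau_n)$ under both $P$ and $P_n$.*

Case (i) adapts the classical bound for the mode of a density (Hasminskii, 1979; Romano, 1988). By contiguity, the rate in Theorem 3 is attained under both $P$ and $P_n$, so it is optimal in this local sense. Case (ii) shows that B4 is not a matter of convenience: when it fails with a Lipschitz $\gamma$, the exponent of the attainable rate is at least halved.

### 3.5. Implementation issues

No calculation in $\mathcal H$ is needed. With $c_i=\delta_n^{-1}\int\omega_i(u_iS_0-S_1)\,dt$, the criterion is
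$$\|G_n(\beta)\|^2=n^{-2}\sum_{i,j}c_ic_j\exp(-|x_i-x_j|^2/2),$$
and the variance estimator depends on the same Gram matrix. The criterion is smooth but not convex, and we make no claim about the cost of minimizing it.

The set $N_n$ serves only to select the right local minimum. The proofs use two of its properties: it shrinks to $\beta_0$ in probability, and it contains the ball of radius $\delta_n$ around $\beta_0$ with probability tending to one. Any compact set with these properties can replace it.

## 4. AN ILLUSTRATION – LOCATION–SCALE MODELS

Suppose that
$$y=x'\beta_0+\sigma(x)\varepsilon,\qquad\theta_0\ne0,$$
in the population, where $\varepsilon$ is independent of $x$ and has density $f_0$. Let $\log f_0$ have a continuous negative second derivative and a maximum at zero. Under $\nu$, let the non-constant regressors have a density that is positive on a bounded open convex set $\mathcal D$ and zero elsewhere. Let $\sigma$ be positive and continuous on the closure of $\mathcal D$, and let $w>0$ almost everywhere. None of $f_0$, $\sigma$ and $w$ is known.

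**Proposition 1** *In this model, suppose that one of the following holds.*

*(i) $k\ge3$, and there is no direction $e\ne0$ such that $\sigma$ is constant on every segment of $\mathcal D$ parallel to $e$.*

*(ii) $k\ge2$, $\log f_0$ is real analytic, and $\sigma(x)=x'\eta$, where the slopes in $\eta$ are not a multiple of $\theta_0$.*

*Then $\beta_0$ is the only element of $B^*$ with non-zero slopes, and B4 holds.*

The first requirement of B1 then holds for any compact $B$ that contains $\beta_0$ and excludes flat regressions. No excluded variable and no large support are needed. Case (ii) covers the log-gamma errors and linear scale function in the simulations of Kemp and Santos Silva (2010), once a second regressor is added.

Some condition of this kind is necessary. If $\sigma$ is constant, log-concavity gives (2) for all $y<\tilde y$ whenever $x'\beta_0<\tilde x'\beta_0$. By Theorem 1, every increasing affine transformation of $x'\beta_0$ is then compatible with the data.

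## 5. CONCLUDING REMARKS

Mode regression was introduced because the mode survives truncation. We have shown that the restrictions implied by a unimodal linear model survive every selection mechanism of the form $w(y)b(x)$. Under the stated conditions, these restrictions exhaust the information in the data. When they identify the coefficients and the rank condition holds, they deliver the rate that is optimal for a known mechanism.

The product form is a real restriction, and it excludes most latent-index selection models. It would be useful to let $w$ depend on some continuous regressors, to find the optimal instruments, and to develop inference that is sharp when heteroskedasticity is weak. The finite-sample performance of (6) also remains to be studied.

## APPENDIX

Throughout, $\delta=\delta_n$, $s=\ell^{(1)}$ and $\Delta=\beta-\beta_0$. The letter $C$ denotes a constant that may change from line to line.

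### A.1 Proof of Theorem 1

First, let $\beta\in B^*$ and take the corresponding representation (3). If a table applies to $\beta$, then (2) holds on $U_1\times U_2\times I_1\times I_2$ for the density in that representation. Multiplying by $w(y)w(\tilde y)$ and integrating gives (4). Hence $B^*\subseteq B_I$, and $\beta_0\in B^*$ by definition.

For the converse, assume A3 and fix $\beta\in B_I$. Let $\mathcal S$ be the support of the measure $w(y)\,dy$. Choose $R$ so that $\mathcal S_R=\mathcal S\cap[-R,R]$ is non-empty and $|x'\beta|,|x'\beta_0|<R$ on the support of $\nu$. Let $M$ be the Lipschitz constant of $\ell(\cdot|x)$ on $[-R,R]$. Because $f$ integrates to one, it is bounded and Lipschitz on compact intervals, uniformly in $x$.

Second, we pass from tables to points. By martingale convergence there is a subset $X_0$ of the support of $\nu$, of full measure, with the following property. For $x\in X_0$, the dyadic cubes containing $x$ have positive measure, and the $\nu$-averages of $f(y|\cdot)$ over them converge to $f(y|x)$ for all rational $y$. By the Lipschitz property they converge for all $y$.

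Take $x,\tilde x\in X_0$ and $y,\tilde y\in\mathcal S_R$ with $x'\beta<y<\tilde y<\tilde x'\beta$. Every neighbourhood of $y$ or $\tilde y$ contains a dyadic interval on which $w$ has a positive integral. Divide (4) by $\nu(U_1)\nu(U_2)\int_{I_1}w\int_{I_2}w$, and shrink first the intervals and then the cubes. This gives
$$\ell(\tilde y|x)-\ell(y|x)\le\ell(\tilde y|\tilde x)-\ell(y|\tilde x).\tag{9}$$

Third, we construct a tilt. For $y<\tilde y$ in $\mathcal S_R$ define
$$V(y,\tilde y)=\max\Big\{-M(\tilde y-y),\ \sup_{x\in X_0:\ x'\beta<y}\,[\ell(\tilde y|x)-\ell(y|x)]\Big\},$$
where the supremum of the empty set is $-\infty$. Then $|V(y,\tilde y)|\le M(\tilde y-y)$. Since the set $\{x'\beta<y\}$ grows with $y$, we have $V(y,\tilde y)\le V(y,t)+V(t,\tilde y)$ for any $t\in\mathcal S_R$ between $y$ and $\tilde y$.

Let $V^*(y,\tilde y)$ be the supremum of $\sum_jV(t_{j-1},t_j)$ over finite increasing chains in $\mathcal S_R$ from $y$ to $\tilde y$. Inserting a point never lowers the sum, so $V^*$ is additive. Hence $V^*(y,\tilde y)=\Gamma(\tilde y)-\Gamma(y)$ for an $M$-Lipschitz function $\Gamma$ on $\mathcal S_R$ with $|\Gamma|\le2RM$. For $x\in X_0$ there are two cases.

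- If $x'\beta<y$, then $\ell(\tilde y|x)-\ell(y|x)\le V(y,\tilde y)\le\Gamma(\tilde y)-\Gamma(y)$.
- If $x'\beta>\tilde y$, then (9) and the Lipschitz bound give $V(t_{j-1},t_j)\le\ell(t_j|x)-\ell(t_{j-1}|x)$ along any chain. Summing gives $\Gamma(\tilde y)-\Gamma(y)\le\ell(\tilde y|x)-\ell(y|x)$.

Thus $g(y|x)=f(y|x)e^{-\Gamma(y)}$ is non-decreasing on $\mathcal S_R$ to the left of $x'\beta$, and non-increasing to its right.

Fourth, we extend $g$. Off $\mathcal S_R$ put $\Gamma=4RM$, and for $|y|>R$ put $g=fe^{-\Gamma}$. By A2 these two tails are monotone in the right directions, and their values do not exceed any value of $g(\cdot|x)$ on $\mathcal S_R$. For $y\in[-R,R]\setminus\mathcal S$ with $y<x'\beta$, use the value at the nearest point of $\mathcal S_R$ to the left, or the left limit at $-R$ if there is none. Proceed symmetrically to the right of $x'\beta$.

The result is measurable and unimodal about $x'\beta$, and $c(x)=\int g(y|x)\,dy$ is positive and bounded. The triple
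$$\tilde f=g/c,\qquad \tilde w=we^{\Gamma-4RM},\qquad \tilde\nu=e^{4RM}c\,\nu$$
has $\tilde w\le1$ and reproduces $P$, because $w=0$ almost everywhere off $\mathcal S$. On the null set outside $X_0$, take any density that is unimodal about $x'\beta$. Hence $\beta\in B^*$. ■

### A.2 Proof of Corollary 1

Suppose that $\theta$ is not a non-negative multiple of $\theta_0$. Then some $e$ has $e'\theta<0<e'\theta_0$. Choose $I_1$ and $I_2$ on which $w$ has positive integrals.

Far enough in the direction $e$ there is a cube $U_1$ of positive measure on whose closure $x'\beta$ lies below both intervals and $x'\beta_0$ lies above them. In the direction $-e$ there is a cube $U_2$ with the reverse property. This table applies to $\beta$. Strict monotonicity makes (2) hold with the opposite, strict, inequality throughout the table. Hence (4) fails, and $\beta\notin B^*$. ■

### A.3 Proof of Theorem 2

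Suppose that table $j$ satisfies (4). If the right-hand side of (4) is zero, an off-diagonal count vanishes and $p_j=1$ almost surely. Otherwise, given the margins, the first count $n_{11}$ is non-central hypergeometric with odds ratio at least one. It is therefore stochastically no smaller than under the central distribution. In both cases $\Pr\{p_j\le\alpha\pi_j\}\le\alpha\pi_j$. Only such tables apply to elements of $B_I$, so a union bound gives (i).

Now suppose that table $j$ violates (4). The mean of the central distribution exceeds $n_{11}$ by
$$D=(n_{12}n_{21}-n_{11}n_{22})/(n_{11}+n_{12}+n_{21}+n_{22}),$$
and $D/n$ converges in probability to a positive constant. Hoeffding's (1963) inequality for sampling without replacement gives $p_j\le\exp(-2D^2/n)$ when $D>0$. Hence $\Pr\{p_j\le\pi_j/n\}\to1$.

The set of $\beta$ to which a given table applies is open. For any $\epsilon>0$, finitely many violated tables therefore cover the compact set $\{\beta\in B:\operatorname{dist}(\beta,B\cap B_I)\ge\epsilon\}$. This gives (ii). ■

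### A.4 Proof of Theorem 3

We expand the population criterion in Lemma 1, bound the sampling error in Lemma 2, and obtain its limit distribution in Lemma 3. The conclusion then follows by the argument of Pakes and Pollard (1989).

Fix a small closed ball $N$ around $\beta_0$ on which $\beta_v$ is bounded away from zero and all values $x'\beta$, $x\in\mathcal X$, stay a fixed distance inside $T$. For small $\delta$, all the integrals below involve only outcomes in $T$.

Let $a(y,x)$ be bounded and Lipschitz in $(y,v)$. Define its slice
$$[a](y,\tau)=|\beta_v|^{-1}\int a(y,x)f(y|x)h(x)\,\mu(dz),\qquad v=(\tau-z'\beta_z)/\beta_v .$$
By B2 and B3, $[a]$ is bounded and Lipschitz in $(y,\tau,\beta)$. For any bounded function $g$,
$$\int g(x'\beta)\,a\,f\,d\nu=\int g(\tau)\,[a](y,\tau)\,d\tau .$$
Write $[a](t)=[a](t,t)$. At $\beta_0$ we have $q=w[1]$ and $\mathrm E_Q[\varphi|m=t]=[\varphi](t)/[1](t)$. Let $\bar S_j=\mathrm E S_j$, and let $\bar G$ be (5) with $\bar S_j$ in place of $S_j$.

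**Lemma 1** *Uniformly on $N$,*
$$\bar G(\beta)=-J\Delta+O(\delta^2)+|\Delta|\{o(1)+O(|\Delta|)\}.$$
*Moreover, $J$ is injective.*

**Proof.** For fixed $t$ and $\beta$ put
$$H(y)=\int K(\zeta)\,[1](y,t+\delta\zeta)\,d\zeta,\qquad H_\varphi(y)=\int K(\zeta)\,[\varphi](y,t+\delta\zeta)\,d\zeta .$$
Both functions have three uniformly bounded derivatives. Write $y=t+\delta u$ and $\tilde y=t+\delta\tilde u$. Symmetrizing in $(u,\tilde u)$ shows that $\bar S_0\bar S_3-\bar S_1\bar S_2$ equals
$$\tfrac12\iint K(u)K(\tilde u)\,w(y)w(\tilde y)\,(u-\tilde u)\{H_\varphi(y)H(\tilde y)-H_\varphi(\tilde y)H(y)\}\,du\,d\tilde u .$$

Change variables to $\bar y=(y+\tilde y)/2$, $\xi=(u-\tilde u)/2$ and $r=-(u+\tilde u)/2$. Then $t=\bar y+\delta r$ and $du\,d\tilde u\,dt=2\,d\xi\,dr\,d\bar y$. For fixed $t$ and $\bar y$, the term in braces is an odd function of $\delta\xi$. It therefore equals $2\delta\xi D+O(\delta^3)$, where $D=(H_\varphi^{(1)}H-H_\varphi H^{(1)})(\bar y)$. Hence
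$$\bar G(\beta)=\iiint4\xi^2K(\xi-r)K(\xi+r)\,w(\bar y+\delta\xi)w(\bar y-\delta\xi)\,D\,dr\,d\xi\,d\bar y+O(\delta^2).\tag{10}$$

With $\tau=\bar y+\delta(r+\zeta)$ and $\tilde\tau=\bar y+\delta(r+\tilde\zeta)$,
$$D=\iint K(\zeta)K(\tilde\zeta)\big\{[\varphi s](\bar y,\tau)\,[1](\bar y,\tilde\tau)-[\varphi](\bar y,\tilde\tau)\,[s](\bar y,\tau)\big\}\,d\zeta\,d\tilde\zeta .$$
On the slice $x'\beta=\tau$, equation (8) gives
$$s(\bar y|x)=\kappa(\bar y,x)\{\delta(r+\zeta)-x'\Delta\}.\tag{11}$$
Define $\mathcal C[a]=[\varphi a][1]-[\varphi][a]$. Substitute (11), replace $\tau$ and $\tilde\tau$ by $\bar y$ inside the slices, and use $\int\zeta K(\zeta)\,d\zeta=0$. We obtain
$$D=\delta r\,\mathcal C[\kappa](\bar y)-\mathcal C[\kappa x'](\bar y)\,\Delta+O(\delta^2+\delta|\Delta|).$$

The first term contributes exactly zero to (10), because $K(\xi-r)K(\xi+r)$ is even in $r$ and the factors involving $w$ do not depend on $r$. For the second term, continuity of translation in $L^1$ gives
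$$\iint4\xi^2K(\xi-r)K(\xi+r)\,w(\cdot+\delta\xi)w(\cdot-\delta\xi)\,dr\,d\xi\ \to\ \mu_2w^2\quad\text{in }L^1(T).$$
Also, $\mathcal C[\kappa x']$ is Lipschitz in $\beta$, and $\mu_2\int w^2\,\mathcal C[\kappa x']\,dt=J$ at $\beta_0$. This proves the expansion.

Finally,
$$Jd=\mu_2\int\varphi(x)\,q(m)\{\kappa(x)x'd-\mathrm E_Q[\kappa(x)x'd\,|\,m]\}\,dQ .$$
Since $q(m)>0$ almost everywhere under $Q$, $Jd=0$ forces the term in braces to vanish $Q$-almost everywhere. By B4, this implies $d=0$. ■

**Lemma 2** *Let $\epsilon_n=\{\log n/(n\delta^2)\}^{1/2}$. Let $S$ be the sample average of $\omega_iu_i^j$ or of $\omega_iu_i^j\varphi(x_i)$, with $j\in\{0,1,2\}$. Uniformly in $(t,\beta)\in T\times N$,*
$$\mathrm ES=O(1),\quad \nabla_\beta \mathrm ES=O(\delta^{-1}),\quad S-\mathrm ES=O_p(\epsilon_n),\quad \nabla_\beta(S-\mathrm ES)=O_p(\epsilon_n/\delta).$$
*Consequently, $\sup_N\|\nabla(G_n-\bar G)\|=o_p(1)$.*

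**Proof.** Each summand, and $\delta$ times its gradient, is bounded by $C\delta^{-2}\mathbf 1[\,|y_i-t|\le\delta,\ |x_i'\beta-t|\le\delta\,]$. The event in the indicator has probability $O(\delta^2)$. This gives the two bounds on expectations, and second moments of order $\delta^{-2}$.

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994, Theorem 3.4). If the $\xi_i$ are independent and centred, with $\|\xi_i\|\le a$ and $\sum \mathrm E\|\xi_i\|^2\le V$, then
$$\Pr\Big\{\Big\|\sum\xi_i\Big\|\ge r\Big\}\le2\exp\{-r^2/(2V+2ar/3)\}.$$
A union bound gives the two stochastic orders on a grid of mesh $n^{-2}$ in $T\times N$. The summands and their gradients are Lipschitz in $(t,\beta)$ with constant $O(\delta^{-4})$, so these orders extend to the whole set.

By the product rule, $\nabla(G_n-\bar G)=O_p(\epsilon_n/\delta^2)$ uniformly. This is $o_p(1)$ because $n\delta^6/\log n\to\infty$. ■

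**Lemma 3** *Let $D_n=G_n(\beta_0)-\bar G(\beta_0)$ and $r_n=(n\delta^3)^{-1/2}$. Then $\|D_n\|=O_p(r_n)$ and $r_n^{-1}J^*D_n\xrightarrow{D}\mathcal N[0,J^*A_0J]$.*

**Proof.** Let $\psi_i$ be (7) evaluated at $\beta_0$, with $\bar S_j$ in place of $S_j$. Expanding the products in (5) and using Lemma 2,
$$D_n=n^{-1}\sum_i(\psi_i-\mathrm E\psi_i)+O_p(\epsilon_n^2/\delta),\qquad \epsilon_n^2/\delta=o(r_n).$$
With $e=(y-m)/\delta$, we have $\|\psi\|\le C\delta^{-2}\mathbf 1[|e|\le2]$, and $\Pr\{|e|\le2\}=O(\delta)$. Hence $\mathrm E\|\psi\|^2=O(\delta^{-3})$, which proves the first claim. Also $\delta^3\|\mathrm E\psi\|^2\to0$.

Substituting $t=y-\delta u$ gives
$$\delta^2\psi=\int K(u)K(u-e)\{u(\varphi\bar S_0-\bar S_2)+\bar S_3-\varphi\bar S_1\}\,du,$$
where the $\bar S_j$ are evaluated at $m+\delta(e-u)$. By continuity of translation in $L^2$,
$$(\bar S_0,\bar S_1,\bar S_2,\bar S_3)(\cdot+\delta a)\to(w[1],\,0,\,w[\varphi],\,0)\quad\text{in }L^2(dt),$$
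uniformly in $|a|\le1$. The joint density of $(m,e)$ is $O(\delta)$ on $|e|\le2$, and $\int uK(u)K(u-e)\,du=\Lambda(e)$. It follows that
$$\delta^3\,\mathrm E\big\|\psi-\delta^{-2}\Lambda(e)\,q(m)\,\tilde\varphi\big\|^2\to0 .$$
Therefore $\delta^3\mathrm E[\psi\otimes\psi]$ has the same limit as
$$\iint\Lambda(e)^2q(m)^2\,\tilde\varphi\otimes\tilde\varphi\;w(m+\delta e)f(m+\delta e|x)\,de\,\nu(dx).$$
That limit is $A_0$, again by continuity of translation, because $m$ has a bounded density under $\nu$. Lindeberg's condition holds because $\delta^{3/2}n^{-1/2}\|\psi\|\le C(n\delta)^{-1/2}\to0$. ■

We now prove the theorem. By Theorems 1 and 2 and B1, $\sup_{N_n}|\Delta|=o_p(1)$. With probability at least $1-1/n$, $N_n$ contains the ball of radius $\delta$ around $\beta_0$. By Lemmas 1 and 2, uniformly on $N$,
$$G_n(\beta)=D_n-J\Delta+O(\delta^2)+|\Delta|\{o_p(1)+O(|\Delta|)\}.\tag{12}$$

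First, let $\hat\Delta=\hat\beta_n-\beta_0$. The inequality $\|G_n(\hat\beta_n)\|\le\|G_n(\beta_0)\|$ and (12) give
$$\|J\hat\Delta\|\le2\|D_n\|+O(\delta^2)+o_p(1)|\hat\Delta| .$$
Since $J$ is injective, (i) follows.

Second, suppose that $n\delta^7\to0$, so that $\delta^2=o(r_n)$. Put $\Delta^*=(J^*J)^{-1}J^*D_n$. Then $\Delta^*=O_p(r_n)=o_p(\delta)$, so $\beta_0+\Delta^*\in N_n$ with probability tending to one. By (12),
$$\|D_n-J\hat\Delta\|\le\|D_n-J\Delta^*\|+o_p(r_n).$$
The vector $D_n-J\Delta^*$ is orthogonal to the range of $J$ and has norm $O_p(r_n)$. Squaring therefore gives $\|J(\hat\Delta-\Delta^*)\|^2=o_p(r_n^2)$, and Lemma 3 gives the limit distribution.

If $\langle Jd,A_0Jd\rangle=0$, then $\langle Jd,\tilde\varphi\rangle=0$ $Q$-almost everywhere. The definition of $J$ then gives $\|Jd\|^2=0$, so $d=0$. Hence $\Omega_0$ is positive definite.

Third, (12) and $\hat\Delta=o_p(\delta)$ show that the difference quotients converge to the columns of $J$. By Lemma 2, $S_j(t,\hat\beta_n)-\bar S_j(t,\beta_0)=o_p(1)$ uniformly in $t$. Since $K$ is Lipschitz, with probability tending to one,
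$$\|\hat\psi_i-\psi_i\|\le o_p(1)\,\delta^{-2}\mathbf 1[\,|y_i-x_i'\beta_0|\le3\delta\,]$$
uniformly in $i$. Thus $\delta^3n^{-1}\sum\|\hat\psi_i-\psi_i\|^2=o_p(1)$. Finally, $\delta^3n^{-1}\sum\psi_i\otimes\psi_i$ has mean tending to $A_0$ and variance $O(1/(n\delta))$ in Hilbert–Schmidt norm. The plug-in estimator is therefore consistent. ■

### A.5 Proof of Theorem 4

Since $q=w[1]$, both $w$ and $[1]$ are bounded away from zero near $[t_0,t_1]$. After shrinking $N$ if necessary, the same holds for $H(t)$, uniformly in $\beta\in N$ and for small $\delta$.

For general $\beta$, the regression coefficients are $M^{-1}Z(\beta)$, where
$$M_{jl}=n^{-1}\sum_i\delta^{-1}K(u_i)u_i^{j+l},\qquad Z_j=n^{-1}\sum_i\omega_iu_i^j\qquad(j,l=0,1,2).$$
Let bars denote expectations. The eigenvalues of $\bar M$ are bounded away from zero and infinity. The proof of Lemma 2 gives $M-\bar M=O_p(\epsilon_n)$ uniformly. Define $\Phi(M,Z)=-a_1/a_0$, where $a=M^{-1}Z$.

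First, consider the population regression. The conditional mean of its dependent variable given $y$ is $\pi(y)=H(y)/\bar f(y)$, which has three bounded derivatives. Taylor's theorem gives
$$\bar M^{-1}\bar Z=\big(\pi(t),\ \delta\pi^{(1)}(t),\ \tfrac12\delta^2\pi^{(2)}(t)\big)'+O(\delta^3).$$
By (11) with $r=0$ and the symmetry of $K$, $H^{(1)}(t)=O(\delta^2+|\Delta|)$. Hence
$$\delta^{-1}\Phi(\bar M,\bar Z(\beta))=(\log\bar f)^{(1)}(t)+O(\delta^2+|\Delta|).\tag{13}$$

Second, let $E_n(t,\beta)=\delta^{-1}\{\Phi(M,Z)-\Phi(\bar M,\bar Z)\}$. The function $\Phi$ has bounded first and second derivatives on a fixed neighbourhood of the population values. Lemma 2 therefore gives $\nabla_\beta E_n=O_p(\epsilon_n/\delta^2)=o_p(1)$ uniformly, so that
$$E_n(t,\hat\beta_n)=E_n(t,\beta_0)+o_p(|\hat\Delta|).$$

Third, linearizing $\Phi$ gives, uniformly in $t$,
$$E_n(t,\beta_0)=n^{-1}\sum_i\{\xi_i(t)-\mathrm E\xi_i(t)\}+O_p(\epsilon_n^2/\delta),$$
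where the $\xi_i$ are iid and
$$\int_{t_0}^{t_1}|\xi_i(t)|\,dt\le F_i=C\delta^{-1}+C\delta^{-2}\mathbf 1[\,|y_i-x_i'\beta_0|\le2\delta\,].$$
Thus $\mathrm EF_i^2=O(\delta^{-3})$. Split $\xi_i$ into its positive and negative parts. Each of the two families $\{\int_{t_0}^t\xi_i^{\pm}\}_t$ is pointwise ordered, and so is a VC-subgraph class of bounded index with envelope $F_i$. For such a class, the expected supremum of the centred sample mean is at most $C(\mathrm EF_i^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This is $O(r_n)$.

Integrating (13), adding these errors and applying Theorem 3(i) proves the bound for $\hat L$. Replacing $e^{-\hat L}$ by $\bar f(t_0)/\bar f$ in $\hat W$ makes an error of the same order. The resulting average has mean $\bar f(t_0)\int_{t_0}^tw$. By the same maximal inequality, it is uniformly within $O_p(n^{-1/2})$ of its mean. ■

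### A.6 Proof of Theorem 5

In this proof $\delta=n^{-1/7}$, $\tau=\tau_n$ and $m_n=m+\tau x'd$. In case (i) set $\Gamma=0$.

In case (ii), let $\gamma_\delta$ be the convolution of $\gamma$ with a smooth kernel of width $\delta$. Let $\Gamma$ be a primitive of $\gamma_\delta$, vanishing at a fixed point, multiplied by a fixed smooth cut-off. The cut-off is supported in the interior of $T$ and equals one near the range of $m$. Then $\Gamma$, $\Gamma^{(1)}$ and $\Gamma^{(2)}$ are bounded, $\Gamma^{(3)}=O(\delta^{-1})$, and $\Gamma^{(1)}=\gamma+O(\delta)$ near that range.

Define
$$e(x)=s(m_n|x)+\tau\Gamma^{(1)}(m_n)=\tau\{\Gamma^{(1)}(m_n)-\kappa(m_n,x)\,x'd\}.$$
In both cases $e=O(\delta^2)$, and the Lipschitz constant of $e$ in $v$ is $O(\delta)$. Take a smooth function $\chi$ supported in $[-1,1]$ with $\chi^{(1)}(0)=1$, and put
$$\log g_n(y|x)=\ell(y|x)+\tau\Gamma(y)-\delta\,e(x)\,\chi\left(\frac{y-m_n}{\delta}\right).$$
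The bounds just stated show that $\log g_n$ satisfies the smoothness requirements of B3 uniformly in $n$.

Next we check unimodality. The derivative of $\log g_n$ in $y$ vanishes at $m_n$, and the two added terms have second derivatives of order $\delta$. By (8),
$$s(y|x)-s(m_n|x)=-(y-m_n)\{\kappa(y,x)+O(\tau)\}.$$
Therefore, on $T$,
$$\partial\log g_n/\partial y=-(y-m_n)\{\kappa(y,x)+O(\delta)\}.$$
Outside a compact subset of the interior of $T$ we have $g_n=f$. Hence $g_n$ is unimodal about $m_n$ for large $n$.

The normalizing factor $c_n(x)=1+\int_T(g_n-f)\,dy$ tends to one and is uniformly Lipschitz in $v$. Set $f_n=g_n/c_n$ and $w_n=we^{-\tau\Gamma}/\max e^{-\tau\Gamma}$. Take $\nu_n$ proportional to $c_n\nu$, scaled so that $P_n$ is a probability. Then
$$\frac{dP_n}{dP}\propto\exp\left\{-\delta\,e(x)\,\chi\left(\frac{y-m_n}{\delta}\right)\right\}.$$
The exponent is $O(\delta^3)$ and is non-zero with probability $O(\delta)$. The chi-squared divergence of $P_n$ from $P$ is therefore $O(\delta^7)=O(1/n)$. The likelihood ratio for $n$ observations has a bounded second moment, which gives contiguity.

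An estimator equal to $\beta_0+o_p(\tau)$ under $P$ has the same property under $P_n$. Its error under $P_n$ is then $\tau|d|+o_p(\tau)$ in norm. ■

### A.7 Proof of Proposition 1

Assumptions A1–A3 hold. Let $s_0=(\log f_0)^{(1)}$. Suppose that $\beta\in B^*$ has $\theta\ne0$ and $d=\beta-\beta_0\ne0$.

By continuity, (9) holds for all $x,\tilde x$ in $\mathcal D$. Letting $\tilde y\downarrow y$ gives $s(y|x)\le s(y|\tilde x)$ whenever $x'\beta<y<\tilde x'\beta$. Each point of $\mathcal D$ can be approached from both sides of its level set of $x'\beta$. It follows that
$$s(x'\beta|x)=\sigma(x)^{-1}s_0\big(x'd/\sigma(x)\big)\tag{14}$$
is constant on every segment of $\mathcal D$ orthogonal to $\theta$.

In case (i), choose $e\ne0$ orthogonal to both $\theta$ and $\theta_0$. Then $x'd$ is constant along $e$. For fixed $x'd\ne0$, the absolute value of (14) is strictly decreasing in $\sigma$. Hence $\sigma$ is constant along $e$ on the dense set where $x'd\ne0$, and by continuity everywhere. This contradicts the hypothesis.

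In case (ii), take any non-zero $e$ orthogonal to $\theta$, and a segment parallel to $e$ on which $x'd$ is not identically zero. Let $c$ be the value of (14) on this segment. Suppose that $\sigma$ varies on it, and write $x'd=a_0+a_1\sigma$.

- If $a_0=0$, then $s_0(a_1)=c\sigma$ for a range of $\sigma$. This forces $a_1=0$, which has been excluded.
- If $a_0\ne0$, then $(t-a_1)s_0(t)=ca_0$ on an interval, and by analyticity for all $t$. Taking $t=a_1$ gives $c=0$. Hence $s_0\equiv0$, which is impossible.

Thus $\sigma$ is constant on the segment. Since $s_0$ is strictly decreasing, $x'd$ is constant too. Every $e$ orthogonal to $\theta$ is therefore orthogonal to $\theta_0$ and to the slopes in $\eta$. Both vectors are then multiples of $\theta$, which contradicts the hypothesis.

For B4, note that $\kappa$ is a positive constant times $\sigma^{-2}$, and that $Q$ is equivalent to Lebesgue measure on $\mathcal D$. Suppose that B4 fails for some $d\neq0$. By Fubini's theorem and continuity, $x'd/\sigma(x)^2$ is constant on every segment orthogonal to $\theta_0$.

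In case (i), choose $e\neq0$ orthogonal to $\theta_0$ and to the slopes in $d$. As before, $\sigma$ is constant along $e$, which is a contradiction. In case (ii), choose $e$ orthogonal to $\theta_0$ along which $\sigma$ varies. On each segment parallel to $e$, the affine function $x'd$ is a multiple of the non-degenerate quadratic $\sigma^2$, so it vanishes. Hence $d=0$, which is again a contradiction. ■
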